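# A Sharp Logarithmic Lower Bound for Stratified Regularity Tests in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT mapping of a nonlinear semidefinite program is smooth on each stratum of the inertia stratification. We determine on how many strata its differential must be uniformly injective in order to guarantee strong regularity. The setting is a local minimizer of a problem with one semidefinite constraint, under the Robinson constraint qualification, at which strict complementarity fails in $\nu\ge1$ eigenvalues. We prove that $\lfloor\log_2\nu\rfloor+2$ suitably chosen strata suffice, and that no smaller family of strata, of any dimensions, works for all such problems. We also characterize the sufficient families of open strata. The lower bound comes from explicit quadratic programs. The upper bound comes from showing that a failure of strong regularity makes a whole interval of open strata singular. If the second order sufficient condition and constraint nondegeneracy are assumed in advance, the exact number is $\lfloor\log_2\nu\rfloor$.

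**Key words:** nonlinear semidefinite programming; stratification; strong regularity; inertia; lower bound

## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$\min_{x\in\mathbb X}\ f(x)\quad\text{s.t.}\quad g(x)\in\mathbb S^n_+,\tag{1}$$

with $C^2$ data $f$ and $g$ on a Euclidean space $\mathbb X$. Write $z=(x,y)$ and $G(z)=g(x)+y$, and let $\Pi$ be the projection onto the positive semidefinite cone. The Karush–Kuhn–Tucker (KKT) pairs of (1) are the zeros of

$$F(z)=\begin{bmatrix}\nabla f(x)+\nabla g(x)y\\ -g(x)+\Pi(G(z))\end{bmatrix}.\tag{2}$$

A KKT pair $\bar z$ is *strongly regular* [13] if $F$ is a Lipschitz homeomorphism near $\bar z$.

At a local minimizer satisfying the Robinson constraint qualification (RCQ), Sun [14] characterized strong regularity in two ways. One is the strong second order sufficient condition together with constraint nondegeneracy. The other is nonsingularity of the whole Clarke Jacobian of $F$. For linear problems, Chan and Sun [5] showed that the Bouligand Jacobian is enough. Feng, Ding and Li [7] related two particular Bouligand elements to weak regularity conditions. Without convexity, criteria based on the Bouligand Jacobian have added assumptions on orientation and degree [8, 12]. Strong regularity is now also known to be equivalent to the Aubin property [6, 11].

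Bao, Ding, Feng and Li [1] partition the primal–dual space according to the inertia of $G(z)$. On each stratum, $F$ has a differential $dF_z$, and at a KKT pair its injectivity characterizes a stratum-restricted form of strong regularity. They show that ordinary strong regularity makes $dF_z$ injective on all neighboring strata. They also state, without proof, a converse that assumes uniform injectivity and compatible orientations on all of these strata [1, Section 3.2.3].

We ask how far such a converse can be strengthened at a local minimizer. If $G(\bar z)$ has $\nu$ zero eigenvalues, then $(\nu+1)(\nu+2)/2$ strata meet at $\bar z$. Exactly $\nu+1$ of them are open. We denote these by $\Sigma_0,\dots,\Sigma_\nu$, where the subscript counts the zero eigenvalues that have become negative. Call a stratum *regular* if $dF_z$ is uniformly injective on it near $\bar z$, and *singular* otherwise.

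For convex problems, regularity of $\Sigma_0$ and $\Sigma_\nu$ already gives strong regularity (Remark 1). The arguments of [1] that recover the strong conditions from the weak ones also use only these two strata. One might therefore expect a bounded number of strata to suffice in general.

We show that this is false, and we find the exact number. The answer is governed by the *windows*

$$I_t=\{j\in\mathbb Z\mid t/2\le j\le t\}\quad(0\le t\le\nu-1),\qquad I_\nu=\{\nu\}.\tag{3}$$

For local minimizers of (1) satisfying the RCQ, we prove the following.

- If strong regularity fails, then for some $t$ every $\Sigma_j$ with $j\in I_t$ is singular (Theorem 1).
- Every window is the exact set of singular open strata of an explicit quadratic program (Theorem 2). One negative Hessian eigenvalue is enough.
- Hence the smallest family of strata whose regularity always implies strong regularity has $\lfloor\log_2\nu\rfloor+2$ members (Theorem 3). One such family is $\Sigma_0,\Sigma_1,\Sigma_3,\Sigma_7,\dots$ together with $\Sigma_\nu$. No orientation assumption is needed.

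For $\nu=1000$, for example, 11 strata suffice and 10 do not. These bounds concern tests that use only injectivity, and they are not statements about computational cost. To our knowledge, neither bound was known.

Section 2 fixes notation and recalls the results we use. Section 3 proves that singularity fills a window, and Section 4 constructs the extremal instances. Section 5 derives the exact count and examines the assumptions. Section 6 concludes, and Appendix A contains the proof of a reduction lemma.

## 2 Preliminaries

Matrix spaces carry the trace inner product and the Frobenius norm, and $L(x,y)=f(x)+\langle y,g(x)\rangle$. For a subspace $V\subseteq\mathbb R^\nu$ and a matrix $X\in\mathbb S^\nu$ we write:

- $E_V$ for the orthogonal projector onto $V$;
- $S(V)$ for the space of symmetric matrices with range in $V$;
- $O(V)$ for the span of the matrices $uw^\top+wu^\top$ with $w\in V$ and $u\in V^\perp$;
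- $T(V)=S(V)\oplus O(V)$, the space of matrices whose quadratic form vanishes on $V^\perp$;
- $\iota(X)$ for the larger of the numbers of positive and of negative eigenvalues of $X$.

The decomposition $\mathbb S^\nu=S(V)\oplus O(V)\oplus S(V^\perp)$ is orthogonal. For $\omega\in[0,1]$, let $\mathcal W_{V,\omega}$ be the operator that multiplies the three summands by $1$, $\omega$ and $0$.

For $0\le k\le\nu$ we have

$$\{X\mid\iota(X)\le k\}=\bigcup_{\dim V=k}T(V).\tag{4}$$

Indeed, a form that vanishes on a subspace of codimension $k$ cannot be definite on a subspace of dimension $k+1$. Conversely, pair positive with negative eigenvectors of $X$ and take an isotropic vector in the span of each pair. Together with $\ker X$, these vectors span a subspace of dimension $\nu-\iota(X)$ on which the form vanishes.

### 2.1 The inertia stratification

For a pair $z$, write $G(z)=P\operatorname{Diag}(\lambda)P^\top$ with $P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. The stratum $\widetilde{\mathcal M}_{p,q}$ consists of the pairs with $|\alpha|=p$ and $|\gamma|=q$.

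For a linear operator $\mathcal W$ on $\mathbb S^{|\beta|}$, and with $\widetilde H=P^\top HP$, put

$$\mathcal V_{z,\mathcal W}(H)=P\begin{bmatrix}\widetilde H_{\alpha\alpha}&\widetilde H_{\alpha\beta}&\Xi\circ\widetilde H_{\alpha\gamma}\\ *&\mathcal W(\widetilde H_{\beta\beta})&0\\ *&0&0\end{bmatrix}P^\top,\qquad \Xi_{ab}=\frac{\lambda_a}{\lambda_a-\lambda_b}.$$

The stars are filled in by symmetry, and $\circ$ is the entrywise product. Define

$$\mathcal U_z(\mathcal W)(d,e)=\begin{bmatrix}\nabla^2_{xx}L(z)d+\nabla g(x)e\\ -g'(x)d+\mathcal V_{z,\mathcal W}(g'(x)d+e)\end{bmatrix}.\tag{5}$$

By [1, Section 3], each stratum is a manifold on which $F$ is $C^1$. Its tangent space at $z$ is

$$\{(d,e)\mid [P^\top(g'(x)d+e)P]_{\beta\beta}=0\},$$

and $dF_z$ is the restriction of $\mathcal U_z(\mathcal W)$ to this space, for any $\mathcal W$.

At a nonsingular matrix with eigenvalues $\mu_a$, the derivative of $\Pi$ multiplies the $(a,b)$ entry in an eigenbasis by

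$$\frac{\max\{\mu_a,0\}+\max\{\mu_b,0\}}{|\mu_a|+|\mu_b|}.\tag{6}$$

This derivative is therefore self-adjoint and lies between $0$ and the identity.

From now on, $\bar z=(\bar x,\bar y)\in\widetilde{\mathcal M}_{p,q}$ is a KKT pair with $\nu=n-p-q\ge1$. The strata that meet at $\bar z$ are

$$\Sigma_{i,j}=\widetilde{\mathcal M}_{p+i,q+j}\qquad(i,j\ge0,\ i+j\le\nu),$$

and the open ones are $\Sigma_j=\Sigma_{\nu-j,j}$.

### 2.2 Regularity conditions

Let $P,\lambda,\alpha,\beta,\gamma$ now refer to $G(\bar z)$, and put $D(d)=P^\top(g'(\bar x)d)P$. The RCQ requires $g(\bar x)+g'(\bar x)d\succ0$ for some $d$. *Constraint nondegeneracy* requires $d\mapsto D(d)_{\beta\cup\gamma,\beta\cup\gamma}$ to be onto. Define

$$\operatorname{app}=\{d\mid D(d)_{\beta\gamma}=0,\ D(d)_{\gamma\gamma}=0\},\qquad \mathcal B:\operatorname{app}\to\mathbb S^\nu,\quad \mathcal Bd=D(d)_{\beta\beta},$$

$$\mathcal Q(d)=\langle d,\nabla^2_{xx}L(\bar z)d\rangle+2\sum_{a\in\alpha,\,b\in\gamma}\frac{-\lambda_b}{\lambda_a}D(d)_{ab}^2 .$$

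The critical cone is $\mathcal C=\mathcal B^{-1}(\mathbb S^\nu_+)$. The *second order sufficient condition* (SOSC) requires $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$. Its strong form (S-SOSC) requires $\mathcal Q>0$ on $\operatorname{app}\setminus\{0\}$.

We use two known facts about a local minimizer that satisfies constraint nondegeneracy.

- **(F1)** $\mathcal Q\ge0$ on $\mathcal C$. This is the second order necessary condition; see [3] and [14, Section 3].
- **(F2)** The S-SOSC implies that $\bar z$ is strongly regular [14, Theorem 4.1].

The next definition applies the uniform injectivity of [1, Section 3.2.3] to one stratum at a time.

**Definition 1.** A stratum $\Sigma$ that meets $\bar z$ in its closure is *regular* if there are $\kappa>0$ and an open neighborhood $\Omega$ of $\bar z$ such that

$$\|dF_zh\|\ge\kappa\|h\|\qquad\text{for all }z\in\Omega\cap\Sigma\text{ and all }h\text{ tangent to }\Sigma\text{ at }z.$$

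Otherwise $\Sigma$ is *singular*.

If $\bar z$ is strongly regular, then $\|F(z)-F(z')\|\ge\kappa\|z-z'\|$ near $\bar z$ for some $\kappa>0$. Differentiating along curves shows that every $\Sigma_{i,j}$ is then regular.

**Lemma 1.** *Suppose that $\Sigma_j$ is regular. Then:*

*(a) $\Sigma_{i,j}$ is regular for every $0\le i\le\nu-j$;*

*(b) $\mathcal U_{\bar z}(\mathcal W_{V,\omega})$ is nonsingular whenever $\dim V=\nu-j$ and $\omega\in[0,1]$.*

*Proof.* Take any pair $z$, with its own eigenbasis $P$ and zero index set $\beta\neq\emptyset$. For a nonsingular $Z\in\mathbb S^{|\beta|}$, put $z_s=(x,y+sP_\beta ZP_\beta^\top)$. We claim that

$$F'(z_s)\to\mathcal U_z(\Pi'(Z))\qquad\text{as }s\downarrow0.\tag{7}$$

After rotating $P_\beta$, we may assume that $Z$ is diagonal. The weights (6) for $G(z_s)$ tend to $1$ on the $\alpha\beta$ block and to $0$ on the $\beta\gamma$ block. On the $\beta\beta$ block they are the weights of $Z$, and the remaining weights do not depend on $s$. This proves (7).

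For (a), let $i<\nu-j$, $z\in\Omega\cap\Sigma_{i,j}$ and $Z=I$. Then $z_s\in\Omega\cap\Sigma_j$ for small $s>0$. By (7), $dF_z$ is the restriction of an operator whose smallest singular value is at least $\kappa$.

For (b), take $z=\bar z$ and $Z=\omega E_V-(1-\omega)E_{V^\perp}$ with $0<\omega<1$. Then $z_s\in\Sigma_j$ and $\Pi'(Z)=\mathcal W_{V,\omega}$. So the smallest singular value of $\mathcal U_{\bar z}(\mathcal W_{V,\omega})$ is at least $\kappa$. By continuity, the same holds for $\omega=0$ and $\omega=1$. $\square$

## 3 Singularity across strata

We first express regularity of the open strata through one quadratic form on $\mathbb S^\nu$. We then show that regularity of a single stratum propagates positivity of this form over a range of inertias.

### 3.1 The reduced quadratic form

The following lemma eliminates all variables except the $\beta\beta$ block. Its proof is in Appendix A. The positivity statement in part (a) also appears, under constraint nondegeneracy, in [10, Proposition 3.5].

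**Lemma 2.** *Let $\bar x$ be a local minimizer of (1).*

*(a) If $\Sigma_\nu$ is regular, then*

$$\text{constraint nondegeneracy holds and }\mathcal Q\text{ is positive definite on }\ker\mathcal B.\tag{8}$$

*(b) Under (8), the formula*

$$Q(X)=\min\{\mathcal Q(d)\mid d\in\operatorname{app},\ \mathcal Bd=X\}$$

*defines a quadratic form $Q(X)=\langle X,\mathcal AX\rangle$ on $\mathbb S^\nu$, with $\mathcal A$ self-adjoint. It is nonnegative on $\mathbb S^\nu_+$, and it is positive on $\mathbb S^\nu_+\setminus\{0\}$ under the SOSC. If $Q$ is positive definite, then $\bar z$ is strongly regular.*

*(c) Under (8), if $\Sigma_{\nu-k}$ is regular, then $\mathcal A\mathcal W+I-\mathcal W$ is nonsingular for every $\mathcal W=\mathcal W_{V,\omega}$ with $\dim V=k$ and $\omega\in[0,1]$.*

We call $Q$ the *reduced form*.

**Definition 2.** A quadratic form $Q(X)=\langle X,\mathcal AX\rangle$ on $\mathbb S^\nu$ is *$k$-regular* if the following hold for every $k$-dimensional subspace $V$:

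- **(R1)** $Q$ is nondegenerate on $S(V)$;
- **(R2)** $Q$ is positive definite on $N(V)=\{Y\in T(V)\mid\mathcal AY\perp S(V)\}$.

Under (R1) we have $T(V)=S(V)\oplus N(V)$, and the summands are $Q$-orthogonal. The definition allows $Q$ to have negative directions in $S(V)$.

**Lemma 3.** *At a local minimizer satisfying (8), if $\Sigma_{\nu-k}$ is regular, then the reduced form is $k$-regular.*

*Proof.* Let $\dim V=k$. In blocks corresponding to $S(V)\oplus O(V)\oplus S(V^\perp)$,

$$\mathcal A\mathcal W_{V,\omega}+I-\mathcal W_{V,\omega}=\begin{bmatrix}\mathcal A_{11}&\omega\mathcal A_{12}&0\\ \mathcal A_{21}&\omega\mathcal A_{22}+(1-\omega)I&0\\ \mathcal A_{31}&\omega\mathcal A_{32}&I\end{bmatrix}.$$

By Lemma 2(c), this operator is nonsingular for all $\omega\in[0,1]$. Taking $\omega=0$ shows that $\mathcal A_{11}$ is nonsingular, which is (R1).

Let $\mathcal R=\mathcal A_{22}-\mathcal A_{21}\mathcal A_{11}^{-1}\mathcal A_{12}$. The determinant of the operator equals $\det\mathcal A_{11}\cdot\det(\omega\mathcal R+(1-\omega)I)$. An eigenvalue $\rho\le0$ of $\mathcal R$ would make it vanish at $\omega=1/(1-\rho)$. Hence $\mathcal R\succ0$.

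The elements of $N(V)$ are $Y=Y_2-\mathcal A_{11}^{-1}\mathcal A_{12}Y_2$ with $Y_2\in O(V)$, and they satisfy $Q(Y)=\langle Y_2,\mathcal RY_2\rangle$. This gives (R2). $\square$

### 3.2 Rank reduction for negative directions

The next proposition is the source of the factor two in (3). We maximize a critical value over the Grassmannian and show that the maximizer must lose rank. The use of second order optimality to control rank is familiar from low-rank factorization [4]. Here it is applied to a critical value that may be of saddle type.

**Proposition 1.** *Let $Q$ be $k$-regular, where $1\le k\le\nu$. Suppose that $Q(X_0)<0$ for some $X_0$ of rank at most $k$. Then there is a matrix $X$ with $Q(X)<0$ that is either semidefinite or of rank at most $2k-\nu$.*

*Proof.* **Step 1: choice of $X$.** Put $\ell(Y)=\frac12Q(Y)-\langle\mathcal AX_0,Y\rangle$. By (R1), for each $k$-dimensional $V$ the restriction of $\ell$ to $S(V)$ has a unique critical point $X(V)$. This point depends continuously on $V$, and its critical value is

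$$\psi(V)=\ell(X(V))=-\tfrac12Q(X(V)).$$

If $V$ contains the range of $X_0$, then $X(V)=X_0$ and $\psi(V)>0$.

Let $V$ maximize $\psi$ over the compact Grassmannian, and put $X=X(V)$. Then $Q(X)<0$, and $\Lambda=\mathcal A(X-X_0)$ is orthogonal to $S(V)$.

Suppose, for a contradiction, that $X$ is indefinite and $\operatorname{rank}X>2k-\nu$. Then

$$\dim(V\cap\ker X)=k-\operatorname{rank}X<\nu-k=\dim V^\perp.\tag{9}$$

**Step 2: first variation.** For $u\in V^\perp$ and $w\in V$, the matrix $R_s=I+suw^\top$ is invertible. Put $V_s=R_sV$, so that $S(V_s)=R_sS(V)R_s^\top$. Write

$$X_s:=X(V_s)=R_sC_sR_s^\top,\qquad C_s\in S(V),\quad C_0=X.$$

The matrix $C_s$ is smooth in $s$, because it solves a nonsingular linear system whose coefficients are polynomial in $s$.

For $C\in S(V)$ we have

$$\langle\Lambda,R_sCR_s^\top\rangle=2s\,u^\top\Lambda Cw+s^2(w^\top Cw)(u^\top\Lambda u).\tag{10}$$

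Since $\ell$ is quadratic and $\langle\Lambda,X\rangle=0$,

$$\psi(V_s)-\psi(V)=\langle\Lambda,X_s\rangle+\tfrac12Q(X_s-X).\tag{11}$$

The derivative of (11) at $s=0$ vanishes by maximality. Hence $u^\top\Lambda Xw=0$ for all $u\in V^\perp$ and $w\in V$.

It follows that the linear map $u\mapsto E_V\Lambda u$ sends $V^\perp$ into $V\cap\ker X$. By (9), there is a unit vector $u\in V^\perp$ with $E_V\Lambda u=0$. Fix this $u$. The term of order $s$ in (10) then vanishes for every $C\in S(V)$ and every $w\in V$.

**Step 3: second variation.** Since $X$ is indefinite, it has a unit eigenvector $w\in V$ whose eigenvalue $\mu\ne0$ satisfies $\mu\,u^\top\Lambda u\ge0$. With this $w$ we have $X_s=X+sY+O(s^2)$, where

$$Y=\dot C_0+\mu(uw^\top+wu^\top)\in T(V).$$

The $O(V)$ component of $Y$ is nonzero, so $Y\ne0$.

Criticality of $X_s$ and (10) give, for every $C\in S(V)$,

$$0=\langle\Lambda+\mathcal A(X_s-X),R_sCR_s^\top\rangle=s\langle\mathcal AY,C\rangle+O(s^2).$$

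Thus $Y\in N(V)$, and $Q(Y)>0$ by (R2). Now (10) and (11) yield

$$\psi(V_s)-\psi(V)=s^2\Bigl(\mu\,u^\top\Lambda u+\tfrac12Q(Y)\Bigr)+O(s^3).$$

This is positive for small $s\ne0$, which contradicts the maximality of $V$. $\square$

**Corollary 1.** *Let $Q$ be nonnegative on $\mathbb S^\nu_+$ and on $\{X\mid\iota(X)\le r\}$. If $Q$ is $k$-regular, with $1\le k\le\nu$ and $2k\le\nu+r+1$, then $Q(X)>0$ for all $X\neq0$ with $\iota(X)\le k$.*

*Proof.* Suppose that $Q$ is negative at a matrix of rank at most $k$, and take $X$ from Proposition 1. Since $Q\ge0$ on $\pm\mathbb S^\nu_+$, the matrix $X$ is indefinite. Hence

$$\iota(X)\le\operatorname{rank}X-1\le2k-\nu-1\le r,$$

which contradicts $Q(X)<0$.

So $Q\ge0$ on $S(V)$ whenever $\dim V=k$. By (R1) it is positive definite there, and by (R2) it is positive definite on $T(V)$. The claim follows from (4). $\square$

### 3.3 Windows of singular strata

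For a quadratic form $Q$ on $\mathbb S^\nu$, let $r(Q)$ be the largest $r\in\{0,\dots,\nu\}$ such that $Q(X)>0$ for all $X\ne0$ with $\iota(X)\le r$. Thus $r(Q)=\nu$ exactly when $Q$ is positive definite.

**Proposition 2.** *Let $\bar x$ be a local minimizer satisfying (8), and suppose that its reduced form has $r=r(Q)<\nu$. Then $\Sigma_j$ is singular for every $j\in I_t$, where $t=\nu-1-r$.*

*Proof.* Let $j\in I_t$ and $k=\nu-j$. Then $k\ge r+1$ and $2k\le2\nu-t=\nu+r+1$. If $\Sigma_j$ were regular, Lemmas 2 and 3 and Corollary 1 would give $r(Q)\ge k>r$. $\square$

**Theorem 1.** *Let $\bar x$ be a local minimizer of (1) satisfying the RCQ, and let $\bar z=(\bar x,\bar y)$ be a KKT pair with $\nu\ge1$ that is not strongly regular. Then there is $t\in\{0,\dots,\nu\}$ such that $\Sigma_j$ is singular for every $j\in I_t$. If the SOSC and constraint nondegeneracy hold, then $t$ can be chosen with $1\le t\le\nu-1$.*

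*Proof.* If (8) fails, then $\Sigma_\nu$ is singular by Lemma 2(a), and we take $t=\nu$. If (8) holds, then $r(Q)<\nu$ by Lemma 2(b), and Proposition 2 applies.

Now assume the SOSC and constraint nondegeneracy. Then (8) holds, because $\ker\mathcal B\subseteq\mathcal C$. The matrices with $\iota(X)=\nu$ are the definite ones, and $Q$ is positive on them by Lemma 2(b). So $r(Q)=\nu-1$ is impossible, and $t\ge1$. $\square$

**Remark 1.** Suppose that $f$ is convex and $g$ is concave in the Loewner order. Then $\mathcal Q\ge0$ everywhere. If $\Sigma_\nu$ is regular, the reduced form exists and is positive semidefinite. If $\Sigma_0$ is also regular, (R1) with $V=\mathbb R^\nu$ makes it positive definite. So two strata suffice for convex problems, in line with [5, 7].

## 4 Instances with a prescribed window

We now show that none of the windows in Theorem 1 can be enlarged.

**Theorem 2.** *Let $\nu\ge1$ and $0\le t\le\nu$. There is an instance of (1) with quadratic $f$ and linear $g$, and a KKT pair $\bar z$ with $\dim\ker G(\bar z)=\nu$, such that:*

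*(a) $\bar x$ is a global minimizer and satisfies the RCQ;*

*(b) $\Sigma_j$ is singular if and only if $j\in I_t$. In particular, $\bar z$ is not strongly regular.*

*For $1\le t\le\nu-1$, the instance also satisfies the SOSC and constraint nondegeneracy, and the Hessian of $f$ has exactly one negative eigenvalue.*

The proof occupies the rest of this section. For $t<\nu$ the instances have the form

$$\min_{X\in\mathbb S^\nu}\ \tfrac12Q(X)\quad\text{s.t.}\quad X\in\mathbb S^\nu_+,\qquad\bar z=(0,0),\tag{12}$$

with $Q(X)=\langle X,\mathcal AX\rangle$ nonnegative on $\mathbb S^\nu_+$. Statement (a) and condition (8) then hold, and the reduced form is $Q$ itself.

### 4.1 Two criteria for regularity

**Lemma 4.** *For problem (12), each of the following conditions implies that $\Sigma_{\nu-k}$ is regular:*

*(a) $k\le r(Q)$;*

*(b) $Q$ is positive definite on a hyperplane of $\mathbb S^\nu$, and $Q$ takes a negative value on $S(V)$ for every $k$-dimensional $V$.*

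*Proof.* Suppose that $\Sigma_{\nu-k}$ is singular. Then there are points $z^l\in\Sigma_{\nu-k}$ and unit vectors $h^l$ with $F'(z^l)h^l\to0$. Pass to a subsequence along which $h^l\to(d,e)$, the operators $\Pi'(G(z^l))$ converge to some $\mathcal W$, and the positive eigenspaces of $G(z^l)$ converge to a $k$-dimensional $V$. In the limit,

$$\mathcal Ad+e=0,\qquad d=\mathcal W(d+e).$$

Since $(d,e)\ne0$, the first equation gives $d\ne0$.

By (6), $0\preceq\mathcal W\preceq I$, and $\mathcal W$ is the identity on $S(V)$ and zero on $S(V^\perp)$. Its range $\mathcal Y$ therefore satisfies $S(V)\subseteq\mathcal Y\subseteq T(V)$. With $\mathcal W^{-1}$ denoting the inverse on $\mathcal Y$, define

$$Q_{\mathcal W}(Y)=Q(Y)+\langle Y,(\mathcal W^{-1}-I)Y\rangle\qquad(Y\in\mathcal Y).$$

Then $Q_{\mathcal W}\ge Q$ on $\mathcal Y$, with equality on $S(V)$. We have $d\in\mathcal Y$, and for $Y\in\mathcal Y$,

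$$\langle\mathcal Ad+(\mathcal W^{-1}-I)d,Y\rangle=\langle\mathcal Ad+e,Y\rangle=0.$$

So $d$ is a nonzero vector in the kernel of $Q_{\mathcal W}$.

Under (a), $Q_{\mathcal W}$ is positive definite by (4), which is a contradiction.

Under (b), choose $X\in S(V)$ with $Q(X)<0$. Then $X$ and $d$ span a plane on which $Q\le Q_{\mathcal W}\le0$. This plane meets the hyperplane in a nonzero vector, which is again a contradiction. $\square$

### 4.2 The windows with $1\le t\le\nu-1$

Put $r=\nu-1-t$ and $m=\lceil t/2\rceil$. Let $E$ be the projector onto the first $m$ coordinates of $\mathbb R^\nu$, and let $M=I+8\nu^2E$. We use (12) with

$$Q_t(X)=\|X\|^2-\frac{(\operatorname{tr}X)^2}{r+\frac12}+2\langle M,X\rangle^2.\tag{13}$$

The first two terms are a spectral analogue of the standard locally positive semidefinite matrices in [2]. The last term makes the origin a minimizer. It is chosen so that every large space $S(V)$ keeps a negative direction.

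**Optimality.** If $X\succeq0$, then $\langle M,X\rangle\ge\operatorname{tr}X\ge0$. Since $1/(r+\frac12)\le2$, we get $Q_t(X)\ge\|X\|^2$. So the origin is the unique global minimizer, and the SOSC holds. Also, $Q_t$ is positive definite on the hyperplane $\operatorname{tr}X=0$, so it has at most one negative eigenvalue.

**The value of $r(Q_t)$.** Let $\iota(X)\le r$. The Cauchy–Schwarz inequality, applied separately to the positive and to the negative eigenvalues, gives $(\operatorname{tr}X)^2\le r\|X\|^2$. Hence $Q_t(X)\ge\|X\|^2/(2r+1)$.

Next put $\eta=(r+1)/(1+8\nu^2)$, so that $0<\eta\le\frac18$. Let $X$ be diagonal, with first entry $-\eta$, last $r+1$ entries $1$, and all other entries $0$. Since $m+r+1\le\nu$, the entries $1$ lie outside the first $m$ coordinates. Therefore $\iota(X)=r+1$ and $\langle M,X\rangle=0$. Moreover,

$$(\operatorname{tr}X)^2-(r+\tfrac12)\|X\|^2=\frac{r+1}2-2(r+1)\eta+(\tfrac12-r)\eta^2\ge(r+1)\bigl(\tfrac12-2\eta-\eta^2\bigr)>0.$$

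Thus $Q_t(X)<0$. We conclude that $r(Q_t)=r$ and that $Q_t$ has exactly one negative eigenvalue.

By Proposition 2, $\Sigma_j$ is singular for $j\in I_t$. By Lemma 4(a), $\Sigma_j$ is regular for $j>t$.

**The strata with $j<t/2$.** Here $k=\nu-j\ge\nu-m+1$. Let $\dim V=k$, and put

$$K=E_VEE_V,\qquad M_V=E_VME_V=E_V+8\nu^2K,\qquad\theta=\frac{\operatorname{tr}M_V}{\|M_V\|}.$$

Since $k+m>\nu$, the subspace $V$ contains a unit vector in the range of $E$. Hence $\|K\|\ge1$. Since $\operatorname{rank}K\le m$, we have $\operatorname{tr}K\le\sqrt m\,\|K\|$. Finally, $\|M_V\|\ge8\nu^2\|K\|$. These bounds give

$$0<\theta\le\sqrt m+\frac1{8\nu},\qquad\text{and hence}\qquad\theta^2<m+\tfrac12 .$$

Consider

$$X_V=E_V-\frac{\operatorname{tr}M_V}{\|M_V\|^2}M_V\in S(V).$$

It satisfies $\langle M,X_V\rangle=\langle M_V,X_V\rangle=0$ and $\operatorname{tr}X_V=\|X_V\|^2=k-\theta^2$. Using $2m\le t+1$, we obtain

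$$k-\theta^2>\nu-2m+\tfrac12\ge r+\tfrac12.$$

Consequently

$$Q_t(X_V)=(k-\theta^2)\Bigl(1-\frac{k-\theta^2}{r+\frac12}\Bigr)<0.$$

Lemma 4(b) shows that $\Sigma_j$ is regular. This proves Theorem 2 for $1\le t\le\nu-1$.

### 4.3 The two end windows

**The case $t=0$.** Use (12) with $Q_0(X)=\|X\|^2-(\operatorname{tr}X)^2/\nu$. This form is nonnegative and vanishes exactly on the multiples of $I$, so $r(Q_0)=\nu-1$. Proposition 2 and Lemma 4(a) show that $\Sigma_0$ is the only singular open stratum.

**The case $t=\nu$.** Put $n=\nu+1$, $H=\operatorname{Diag}(I_\nu,-1)$ and $\mathbb X=\{X\in\mathbb S^n\mid\langle H,X\rangle=0\}$. Consider

$$\min_{X\in\mathbb X}\ \tfrac12\|X\|^2+X_{nn}\quad\text{s.t.}\quad X\in\mathbb S^n_+.$$

The origin is the global minimizer. The RCQ holds because $\operatorname{Diag}(I_\nu,\nu)\in\mathbb X$. The matrix $\bar y=\operatorname{Diag}(0,\dots,0,-1)$ is a multiplier, and $G(\bar z)=\bar y$ has $\nu$ zero eigenvalues. Constraint nondegeneracy fails because $\alpha=\emptyset$ and $\mathbb X\ne\mathbb S^n$. By Lemma 2(a), $\Sigma_\nu$ is singular.

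Suppose that $\Sigma_j$ is singular for some $j<\nu$. Take limits along points $z^l\to\bar z$ in $\Sigma_j$, as in the proof of Lemma 4. We obtain an operator $0\preceq\mathcal W\preceq I$ on $\mathbb S^n$ and a nonzero $(d,e)\in\mathbb X\times\mathbb S^n$ with

$$d+e\perp\mathbb X,\qquad d=\mathcal W(d+e).$$

Each $G(z^l)$ has a unit eigenvector with a positive eigenvalue. Along a further subsequence these converge to a unit vector $u$. Then $\mathcal W(uu^\top)=uu^\top$. Also, $u$ is an eigenvector of $\bar y$ with a nonnegative eigenvalue, so $u_n=0$.

Write $d+e=cH$. Then $0=\langle d,cH\rangle=c^2\langle\mathcal WH,H\rangle$. Since $\mathcal W\succeq0$, it follows that $d=c\,\mathcal WH=0$. Therefore

$$0=\langle c\,\mathcal WH,uu^\top\rangle=c\,u^\top Hu=c.$$

This gives $(d,e)=0$, a contradiction. The proof of Theorem 2 is complete. $\square$

## 5 The number of strata in a regularity test

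### 5.1 The exact count

**Definition 3.** Fix $\nu\ge1$. A set $\mathcal T\subseteq\{(i,j)\in\mathbb Z^2\mid i,j\ge0,\ i+j\le\nu\}$ is *certifying* if regularity of $\Sigma_{i,j}$ for all $(i,j)\in\mathcal T$ implies strong regularity of $\bar z$. The implication must hold for every instance of (1), of any size, at every local minimizer satisfying the RCQ and every multiplier with $\dim\ker G(\bar z)=\nu$.

**Theorem 3.** *Let $\nu\ge1$ and $N=\lfloor\log_2\nu\rfloor$.*

*(a) A family of open strata $\Sigma_{j_0},\dots,\Sigma_{j_s}$, with $j_0<\dots<j_s$, is certifying if and only if*

$$j_0=0,\qquad j_s=\nu,\qquad j_{l+1}\le2j_l+1\quad(0\le l<s).\tag{14}$$

*(b) The smallest certifying family, with strata of all dimensions allowed, has $N+2$ members. One such family consists of the strata $\Sigma_j$ with $j\in\{0,1,3,\dots,2^N-1\}\cup\{\nu\}$.*

*(c) If Definition 3 is restricted to pairs satisfying the SOSC and constraint nondegeneracy, the smallest certifying family has $N$ members. One such family consists of the strata $\Sigma_{2^a-1}$ with $1\le a\le N$.*

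*Proof.* **(a)** Put $J=\{j_0,\dots,j_s\}$. By Theorems 1 and 2, the family is certifying exactly when $J$ meets every window.

Suppose that $J$ meets every window. Meeting $I_0$ and $I_\nu$ means that $j_0=0$ and $j_s=\nu$. If $j_{l+1}\ge2j_l+2$, then $t=2j_l+1\le\nu-1$, and $I_t=\{j_l+1,\dots,2j_l+1\}$ misses $J$. So (14) holds.

Conversely, assume (14) and let $0\le t\le\nu-1$. Let $j_l$ be the largest element of $J$ that does not exceed $t$. Then $t<j_{l+1}\le2j_l+1$, so $j_l\in I_t$. Also $j_s\in I_\nu$.

**(b)** The stated family satisfies (14), because $2^N-1<\nu\le2^{N+1}-1$.

For the lower bound, let $\mathcal T$ be certifying. For each $t$, some $(i,j)\in\mathcal T$ must give a singular stratum in the corresponding instance of Theorem 2. By Lemma 1(a), $\Sigma_j$ is then singular too, so $j\in I_t$. The $N+2$ windows

$$I_0=\{0\},\qquad I_{2^a-1}=\{2^{a-1},\dots,2^a-1\}\quad(1\le a\le N),\qquad I_\nu=\{\nu\}$$

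are pairwise disjoint. Hence $|\mathcal T|\ge N+2$.

**(c)** The instances with $t=2^a-1$, $1\le a\le N$, satisfy the SOSC and constraint nondegeneracy. The same argument therefore gives $|\mathcal T|\ge N$.

The family in (b) meets every $I_t$ with $1\le t\le\nu-1$, and these windows contain neither $0$ nor $\nu$. By the last assertion of Theorem 1, the strata $\Sigma_0$ and $\Sigma_\nu$ may be removed. $\square$

### 5.2 The role of the assumptions

The upper bound needs uniform injectivity, local minimality and a single block. In each example below, one of these is dropped, and strong regularity fails although the test is passed on all strata.

**Example 1 (pointwise injectivity).** Let $n=1$, $g(x)=x+x^2/2$ and $f(x)=x^3/6+x^4/24$. The origin is a nondegenerate feasible point and a strict local minimizer, with multiplier $0$. Here $\nabla^2_{xx}L(z)=G(z)$. On $G>0$ and on $G<0$, the Jacobians of $F$ are, respectively,

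$$\begin{bmatrix}G(z)&1+x\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}G(z)&1+x\\-(1+x)&0\end{bmatrix}.$$

On $G=0$, the differential is a restriction of the second matrix. So $dF_z$ is injective at every $z$ near the origin. However, the first determinant tends to $0$, so $\Sigma_0$ is singular and strong regularity fails. Thus the pointwise injectivity condition in [1, Section 3.2.3] does not imply strong regularity.

**Example 2 (no local minimality).** Let $f(x)=-x^2/2$ and $g(x)=x$. The Jacobians on the two open strata are constant, with determinants $-1$ and $1$. By Lemma 1(a), all strata are regular at the origin. But $F(s,0)=F(0,-s)$ for all $s>0$.

**Example 3 (two blocks).** Minimize $\frac12x_1^2+\frac12x_2^2+2x_1x_2$ subject to the two separate constraints $x_1\ge0$ and $x_2\ge0$, and use the product stratification. The origin is the unique minimizer. The four Jacobians of $F$ are nonsingular, because all principal minors of the Hessian are nonzero. Each stratum differential is a restriction of one of them.

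For $s>0$, however, $F$ takes the same value at $((s,0),(0,-s))$ and at $((0,s),(-s,0))$. This gap is well known for polyhedral problems; see [9] for the relations among the regularity conditions in that case.

## 6 Conclusion

At a local minimizer of a single-block NLSDP satisfying the RCQ, uniform injectivity on $\lfloor\log_2\nu\rfloor+2$ suitably chosen strata is equivalent to strong regularity. No smaller family works for all problems. The reason is that a failure of strong regularity fills one of the windows (3), and every window occurs exactly in some quadratic program.

We have determined the minimum size over all families of strata, but we have classified only the certifying families of open strata. It remains open whether a lower-dimensional stratum can ever replace an open one in a certifying family of minimum size.

## Appendix A. Proof of Lemma 2

Let $\mathfrak q$ be the symmetric bilinear form associated with $\mathcal Q$. We first lift solutions of a reduced system to kernel vectors of (5). The block computation is of the kind used in [7, 14].

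**Lemma A.1.** *Suppose that $\mathcal U_{\bar z}(\mathcal W)$ is nonsingular. If $d\in\operatorname{app}$ and $K\in\mathbb S^\nu$ satisfy*

$$\mathcal Bd=\mathcal WK,\qquad\mathfrak q(d,d')+\langle(I-\mathcal W)K,\mathcal Bd'\rangle=0\quad\text{for all }d'\in\operatorname{app},\tag{15}$$

*then $d=0$ and $K=0$.*

*Proof.* Write $D=D(d)$. Let $e_0=P\widetilde e_0P^\top$, where the symmetric matrix $\widetilde e_0$ has

$$(\widetilde e_0)_{ab}=\frac{-\lambda_b}{\lambda_a}D_{ab}\quad(a\in\alpha,\ b\in\gamma),\qquad(\widetilde e_0)_{\beta\beta}=(I-\mathcal W)K,$$

and has zero $\alpha\alpha$, $\alpha\beta$, $\beta\gamma$ and $\gamma\gamma$ blocks. By (15), the vector $\nabla^2_{xx}L(\bar z)d+\nabla g(\bar x)e_0$ is orthogonal to $\operatorname{app}$.

By the definition of $\operatorname{app}$, this vector equals $-\nabla g(\bar x)e_1$ for some $e_1$ such that $P^\top e_1P$ is supported on the $\beta\gamma$, $\gamma\beta$ and $\gamma\gamma$ blocks. With $e=e_0+e_1$, the first row of (5) vanishes.

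Put $H=g'(\bar x)d+e$. Then

$$\widetilde H_{\alpha\alpha}=D_{\alpha\alpha},\qquad\widetilde H_{\alpha\beta}=D_{\alpha\beta},\qquad\Xi\circ\widetilde H_{\alpha\gamma}=D_{\alpha\gamma},\qquad\widetilde H_{\beta\beta}=K.$$

Also $\mathcal WK=D_{\beta\beta}$, $D_{\beta\gamma}=0$ and $D_{\gamma\gamma}=0$. Hence $\mathcal V_{\bar z,\mathcal W}(H)=g'(\bar x)d$, and the second row of (5) vanishes.

Nonsingularity gives $(d,e)=0$, and therefore $K=\widetilde H_{\beta\beta}=0$. $\square$

*Proof of Lemma 2.* **(a)** Lemma 1(b), with $V=\{0\}$, shows that $\mathcal U_{\bar z}(0)$ is nonsingular.

If constraint nondegeneracy failed, there would be $e\ne0$ with $\nabla g(\bar x)e=0$ and with $P^\top eP$ supported on $(\beta\cup\gamma)\times(\beta\cup\gamma)$. Then $(0,e)$ would lie in the kernel of $\mathcal U_{\bar z}(0)$. So constraint nondegeneracy holds.

By (F1), $\mathcal Q\ge0$ on the subspace $\ker\mathcal B$. Suppose that $d\in\ker\mathcal B$ and $\mathcal Q(d)=0$. Then $\mathfrak q(d,\cdot)$ vanishes on $\ker\mathcal B$. On $\operatorname{app}$ it therefore equals $-\langle K,\mathcal B\,\cdot\rangle$ for some $K\in\mathbb S^\nu$. Lemma A.1 with $\mathcal W=0$ gives $d=0$.

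**(b)** Under (8), $\mathcal B$ is onto. For each $X$ there is a unique $d(X)\in\operatorname{app}$ with $\mathcal Bd(X)=X$ that is $\mathfrak q$-orthogonal to $\ker\mathcal B$, and $d(X)$ is linear in $X$. Define $\mathcal A$ by $\langle\mathcal AX,X'\rangle=\mathfrak q(d(X),d(X'))$. For $d'\in\operatorname{app}$ we then have

$$\mathfrak q(d(X),d')=\langle\mathcal AX,\mathcal Bd'\rangle,\qquad\mathcal Q(d')=\langle\mathcal Bd',\mathcal A\mathcal Bd'\rangle+\mathcal Q\bigl(d'-d(\mathcal Bd')\bigr).\tag{16}$$

Since $d'-d(\mathcal Bd')\in\ker\mathcal B$, the second identity shows that $Q(X)=\langle X,\mathcal AX\rangle=\mathcal Q(d(X))$.

If $X\succeq0$, then $d(X)\in\mathcal C$. The sign assertions thus follow from (F1) and from the SOSC. If $Q$ is positive definite, (16) gives the S-SOSC, and (F2) gives strong regularity.

**(c)** Suppose that $(\mathcal A\mathcal W+I-\mathcal W)K=0$. By (16), the vector $d=d(\mathcal WK)$ and the matrix $K$ satisfy (15). The operator $\mathcal U_{\bar z}(\mathcal W)$ is nonsingular by Lemma 1(b), so Lemma A.1 gives $K=0$. $\square$
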